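# Rank Trade-offs in Sparse Boolean Matrix Tri-Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Boolean matrix tri-factorization (BMTF) clusters the rows and columns of a binary matrix so that each belongs to at most $K$ clusters. We ask whether the two sides can be clustered separately: if $r$ clusters suffice for the rows alone and for the columns alone, do they suffice for both at once? This is true over the reals, for disjoint clusters, and without sparsity. We show that it fails for every fixed $K\ge2$, and that one of the two ranks may have to be $r^{K-o(1)}$, which is the largest possible exponent. The same lower bound holds for nonnegative tri-factorization. We then characterize, up to a polylogarithmic factor, the sets of rank pairs that a matrix can admit. Finally, we show that the worst-case size of the core is $\Theta(r^{K+1})$ for fixed $K$, and $2^{(1+o(1))\sqrt{(r\log_2 r)/2}}$ over all $K$.**

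***Index Terms*—Boolean matrix tri-factorization, overlapping clusters, rank selection, sunflowers.**

## I. Introduction

A tri-factorization describes a data matrix by row clusters, column clusters, and a core matrix that links them. Kolomvakis, Vandaele and Gillis [1] introduced the Boolean version. They observed that it is an overparametrized two-factor model unless it is constrained, and their algorithm therefore bounds the number of clusters containing each row and each column. We study the resulting model, where $\circ$ denotes the Boolean matrix product.

**Definition 1** (Sparse BMTF). *A triple $\mathbf W\in\{0,1\}^{m\times r_1}$, $\mathbf S\in\{0,1\}^{r_1\times r_2}$, $\mathbf H\in\{0,1\}^{r_2\times n}$ has ranks $(r_1,r_2)$. It is $(K_1,K_2)$-sparse if each row of $\mathbf W$ has at most $K_1$ ones and each column of $\mathbf H$ has at most $K_2$ ones. It is a BMTF of $\mathbf X$ if $\mathbf X=\mathbf W\circ\mathbf S\circ\mathbf H$.*

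The row clusters are the supports of the columns of $\mathbf W$, and the column clusters are the supports of the rows of $\mathbf H$. The parameters $K_1,K_2$ are called $K_W,K_H$ in [1].

This model has two ranks to select, and it is natural to ask whether they can be selected independently. Over the reals they can. If $\mathbf X=\mathbf W\mathbf A=\mathbf B\mathbf H$, then
$$\mathbf X=\mathbf X\mathbf X^\dagger\mathbf X=\mathbf W(\mathbf A\mathbf X^\dagger\mathbf B)\mathbf H,\tag{1}$$
where $\mathbf X^\dagger$ is the pseudoinverse. They can also be selected independently in the orthogonal model $K_1=K_2=1$ analyzed in [1], where the optimal ranks are the numbers of distinct non-zero rows and columns.

To our knowledge, the question has not been considered for overlapping Boolean clusters. Recent theory for Boolean factor models concerns rank relations and uniqueness [2], [3], and Mu [4] analyzes real sparse tri-factorization through two one-sided problems. Qualitative obstructions are known when the factors are prescribed. Examples are Moussouris' Markov field that does not factorize [5], and the fact that intersections of cones do not commute with tensor products [6]. Here we must exclude every choice of factors, including much larger ones. An analogous gap is known in a different model, between randomized one-way and simultaneous communication [7], [8].

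**Contribution and outline of the paper.** In Section II, we define the rank region of a matrix and give elementary constraints on it. In Section III, we construct matrices with $r$ clusters on either side alone that need $\Omega((r/\log r)^K)$ clusters jointly, even if a small constant relative error is allowed. In Section IV, we determine the sparsity levels for which the ranks are independent, and prove our main result: up to a polylogarithmic factor, the elementary constraints are the only constraints on a rank region. In Section V, we determine the worst-case size of the core. Section VI concludes the paper.

## II. The rank region of BMTF

We write $[q]=\{1,\dots,q\}$, $\mathbb N=\{1,2,\dots\}$ and $\log=\log_2$. Input matrices are non-zero, and $K_1,K_2\in\mathbb N\cup\{\infty\}$.

**Definition 2** (Rank region). *The rank region $\mathcal R(\mathbf X)\subseteq\mathbb N^2$ is the set of ranks of the $(K_1,K_2)$-sparse BMTFs of $\mathbf X$.*

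**Definition 3** (One-sided ranks). *The rank $\rho_1(\mathbf X)$ is the smallest inner dimension of a factorization $\mathbf X=\mathbf W\circ\mathbf A$ with at most $K_1$ ones per row of $\mathbf W$. The rank $\rho_2(\mathbf X)$ is the smallest inner dimension of a factorization $\mathbf X=\mathbf B\circ\mathbf H$ with at most $K_2$ ones per column of $\mathbf H$.*

Since empty clusters can be added, $\mathcal R(\mathbf X)$ is upward closed.

**Lemma 1.** *Let $\mathbf X$ have $m'$ distinct non-zero rows and $n'$ distinct non-zero columns.*

*(i) Every $(r_1,r_2)\in\mathcal R(\mathbf X)$ has $r_1\ge\rho_1$ and $r_2\ge\rho_2$, and $\mathcal R(\mathbf X)$ contains $(\rho_1,n')$ and $(m',\rho_2)$.*

*(ii) If $K_1$ is finite, then $m'\le\sum_{j=1}^{K_1}\binom{\rho_1}{j}\le\rho_1^{K_1}$. The same holds for $n'$, $\rho_2$ and $K_2$.*

*(iii) The rank region of a block-diagonal matrix contains the sum of the regions of its blocks, and is contained in their intersection.*

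*Proof.* (i) Grouping two adjacent factors of a BMTF gives $r_i\ge\rho_i$. Let $\mathbf X=\mathbf W\circ\mathbf A$ attain $\rho_1$, and let $T$ index one copy of each non-zero column. Then $\mathbf X=\mathbf W\circ\mathbf A(:,T)\circ\mathbf H$ for some $\mathbf H$ with at most one non-zero per column. The other pair is symmetric.

(ii) A non-zero row of $\mathbf X$ is determined by the corresponding row of $\mathbf W$.

(iii) BMTFs of the blocks can be placed along the diagonal, and a BMTF restricts to every submatrix. □

Hence the two ranks can be selected independently exactly when $(\rho_1,\rho_2)\in\mathcal R(\mathbf X)$. For finite $K_1,K_2$, Lemma 1 only gives
$$(\rho_1,\rho_2^{K_2})\in\mathcal R(\mathbf X)\quad\text{and}\quad(\rho_1^{K_1},\rho_2)\in\mathcal R(\mathbf X).\tag{2}$$
These two solutions cluster one side optimally and merely merge duplicates on the other.

## III. Lower bounds via sunflowers

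We now show that one may be unable to do much better than (2). We start from a small matrix $G$, which plays the role of the example in [5], and enlarge it so that every row carries an index specifying how the columns are read, and conversely. This symmetric indexing is inspired by [7], [8]. Enlarging a small obstruction in this way is known as lifting, and sunflowers were used for lifting in [9]. In this section, $K_1$ and $K_2$ are finite.

**The small matrix.** For $a\in\{0,\dots,K_2\}^{K_1}$ and $b\in\{0,\dots,K_1\}^{K_2}$, let $|a|$ and $|b|$ be their numbers of non-zero entries. Let $\mu(a,b)$ be the number of pairs $(k,\ell)\in[K_1]\times[K_2]$ with $a_k=\ell$ and $b_\ell=k$. Define
$$G(a,b)=1+|a|\,|b|-2\mu(a,b).$$
We denote unit vectors by $e_k$.

**Lemma 2.** *The matrix $G$ is nonnegative, $G(0,0)=1$, and $G(\ell e_k,ke_\ell)=0$ for all $(k,\ell)\in[K_1]\times[K_2]$. Moreover, there are nonnegative functions $\phi_k,\phi'_\ell$ such that*
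$$G(a,b)=\sum_{k=1}^{K_1}\phi_k(a_k,b)=\sum_{\ell=1}^{K_2}\phi'_\ell(a,b_\ell).$$

*Proof.* The pairs counted by $\mu$ form a matching, so $|a|,|b|\ge\mu$ and $G\ge(\mu-1)^2\ge0$. The stated values follow from the definition.

For fixed $b$, both $|a|$ and $\mu(a,b)$ are sums of functions of single coordinates of $a$. Hence $G(a,b)=\sum_k\chi_k(a_k,b)$ for some real functions $\chi_k$. As $a$ ranges over a product set,
$$\gamma(b):=\sum_k\min_\alpha\chi_k(\alpha,b)=\min_aG(a,b)\ge0.$$
Take $\phi_k(a_k,b)=\chi_k(a_k,b)-\min_\alpha\chi_k(\alpha,b)+\gamma(b)/K_1$. The functions $\phi'_\ell$ are obtained symmetrically. □

**Sunflowers and labelings.** For $s\ge2$, an *$s$-sunflower* is a set $F$ of $s$ vectors in $[q]^K$ that, in each coordinate, are either all equal or pairwise distinct. Let $k(F)$ be the first coordinate in which they are distinct. The Erdős–Rado lemma [10], applied to the sets $\{(k,y_k):k\in[K]\}$, states that any set of more than $K!(s-1)^K$ vectors $y\in[q]^K$ contains an $s$-sunflower.

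**Definition 4** (Labeling). *A labeling is a map $f:[q]^K\to\{0,\dots,K'\}^K$ of the form $f(y)=(f^1(y_1),\dots,f^K(y_K))$. It misses a sunflower $F$ if $0\in f(F)$ but $\ell e_{k(F)}\notin f(F)$ for some $\ell\in[K']$.*

The next lemma follows the usual probabilistic construction of dispersers [11].

**Lemma 3.** *Fix $K,K'\in\mathbb N$ and let $p=(K'+1)^{-K}$. For all integers $q\ge2$ and $L\ge1$, there are integers $s=O(\log 2L)$ and $t=O(L\log q)$, and labelings $f_1,\dots,f_t$, such that*

*(a) $|f_v^{-1}(0)|\ge pq^K/2$ for every $v\in[t]$;*

*(b) every $s$-sunflower is missed by $f_v$ for at most $pt/(32L)$ indices $v$.*

*Proof.* Set
$$\kappa=\frac{32L}{p},\quad s=\Big\lceil\frac2p\ln\frac{2e\kappa K'}{p}\Big\rceil,\quad D=\Big\lceil\frac{3K}{p}\ln q\Big\rceil,\quad t=\kappa D.$$
Let $f$ be a uniformly random labeling and $F$ an $s$-sunflower. Condition on the labels of the coordinates that are constant on $F$. If one of them is non-zero, then $0\notin f(F)$ and $F$ is not missed. Otherwise, the vectors $f(y)$, $y\in F$, are independent, and each equals a given $\ell e_{k(F)}$ with probability at least $p$. Thus $f$ misses $F$ with probability at most $K'e^{-ps}$.

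The variable $|f^{-1}(0)|/q^K$ lies in $[0,1]$ and has mean $p$, so it is at least $p/2$ with probability at least $p/2$. Draw $f_1,\dots,f_t$ independently, each conditioned on this event. Then (a) holds, and each $f_v$ misses $F$ with probability at most $\theta=(2K'/p)e^{-ps}$. The probability that at least $D$ of them miss $F$ is at most
$$\binom tD\theta^D\le(e\kappa\theta)^D\le e^{-psD/2}\le q^{-3Ks/2}.$$
There are at most $q^{Ks}$ sunflowers, and $D=pt/(32L)$. Hence (b) holds with positive probability. □

In the following theorem, the competing triple may use any sparsity $(L_1,L_2)$.

**Theorem 1.** *Fix $K_1,K_2\in\mathbb N$. There are constants $c>0$ and $C\ge1$ with the following property. For all integers $q_1,q_2\ge2$ and $L_1,L_2\ge1$, there are integers $t_i\le CL_i\log q_i$ and a matrix $\mathbf X\in\{0,1\}^{m\times n}$, with $m=t_2q_1^{K_1}$ and $n=t_1q_2^{K_2}$, such that*

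*(i) $\rho_1(\mathbf X)\le K_1t_2q_1$ and $\rho_2(\mathbf X)\le K_2t_1q_2$;*

*(ii) every $(L_1,L_2)$-sparse triple with $r_i\le c\,(q_i/\log 2L_i)^{K_i}$ for both $i=1,2$ satisfies*
$$\|\mathbf X-\mathbf W\circ\mathbf S\circ\mathbf H\|_F^2\ge\frac{c\,mn}{(L_1L_2)^2}.$$

*Proof.* Apply Lemma 3 to $(K,K',q,L)=(K_1,K_2,q_1,L_1)$ to obtain $p_1,s_1,t_1$ and labelings $f_v$, $v\in[t_1]$. Apply it to $(K_2,K_1,q_2,L_2)$ to obtain $p_2,s_2,t_2$ and labelings $g_u$, $u\in[t_2]$. Index the rows by $(u,y)\in[t_2]\times[q_1]^{K_1}$ and the columns by $(v,z)\in[t_1]\times[q_2]^{K_2}$. Let
$$\mathbf M\big((u,y),(v,z)\big)=G\big(f_v(y),g_u(z)\big),\tag{3}$$
and let $\mathbf X$ be the indicator of the positive entries of $\mathbf M$.

*One-sided ranks.* For $(u,k,\eta)\in[t_2]\times[K_1]\times[q_1]$, define the nonnegative row vector
$$A_{u,k,\eta}(v,z)=\phi_k\big(f_v^k(\eta),g_u(z)\big).$$
By Lemma 2, row $(u,y)$ of $\mathbf M$ equals $\sum_kA_{u,k,y_k}$. Taking supports gives the bound on $\rho_1$. The bound on $\rho_2$ is symmetric.

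*Splitting the clusters.* Consider a triple as in (ii), and put $\tilde{\mathbf X}=\mathbf W\circ\mathbf S\circ\mathbf H$ and $Q_i=q_i^{K_i}$. Since $s_i=O(\log 2L_i)$, a small enough $c$ ensures
$$r_i\,K_i!\,s_i^{K_i}\le p_iQ_i/8,\qquad i=1,2.\tag{4}$$
Fix $u$. For each row cluster $I$, consider its slice $I_u=\{y:(u,y)\in I\}$. Extract disjoint $s_1$-sunflowers from this slice until at most $K_1!s_1^{K_1}$ vectors are left over. By (4), at most $p_1Q_1/8$ vectors are left over in some slice. By sparsity, each $y$ belongs to at most $L_1$ extracted sunflowers.

Call $y$ *good for $(u,v)$* if

1. $f_v(y)=0$;
2. $y$ is not left over in any slice $I_u$;
3. $f_v$ misses none of the sunflowers extracted for $u$ that contain $y$.

For fixed $y$, Lemma 3(b) shows that condition 3 fails for at most $p_1t_1/32$ indices $v$. By Markov's inequality, for at least three quarters of the indices $v$, it fails for at most $p_1Q_1/8$ vectors $y$. For these $v$, Lemma 3(a) leaves at least
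$$p_1Q_1\left(\tfrac12-\tfrac18-\tfrac18\right)=p_1Q_1/4$$
good vectors.

Define good vectors $z$ symmetrically, using $g_u$ and the slices $J_v$ of the column clusters $J$. For at least half of the pairs $(u,v)$, there are both at least $p_1Q_1/4$ good $y$ and at least $p_2Q_2/4$ good $z$. Call the entry $((u,y),(v,z))$ good if $y$ and $z$ are both good for $(u,v)$. There are at least $p_1p_2mn/32$ good entries, and $\mathbf X=1$ on all of them because $G(0,0)=1$.

*Counting errors.* We assign to every good entry an entry at which $\tilde{\mathbf X}\ne\mathbf X$. If $\tilde{\mathbf X}=0$ at the good entry, we assign the entry itself.

Otherwise, there are clusters $I\ni(u,y)$ and $J\ni(v,z)$ with $\tilde{\mathbf X}=1$ on $I\times J$. By condition 2, $y$ and $z$ lie in extracted sunflowers $F\subseteq I_u$ and $F'\subseteq J_v$. Let $k=k(F)$ and $\ell=k(F')$. By conditions 1 and 3, there are $y'\in F$ and $z'\in F'$ with
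$$f_v(y')=\ell e_k,\qquad g_u(z')=ke_\ell.$$
We assign the entry $((u,y'),(v,z'))$. It lies in $I\times J$, so $\tilde{\mathbf X}=1$ there, whereas $\mathbf X=0$ by Lemma 2.

For fixed $u$, a vector $y'$ shares an extracted sunflower with at most $L_1s_1$ vectors $y$, and similarly for $z'$. So each entry is assigned at most $L_1s_1L_2s_2$ times. The number of errors is therefore at least $p_1p_2mn/(32L_1s_1L_2s_2)$. As $s_i=O(L_i)$, this proves (ii) for small enough $c$. □

**Corollary 1.** *Fix $K_1=K_2=K\ge2$ and $L\ge K$. There is $c'>0$ such that, for every large $r$, some matrix has $\rho_1,\rho_2\le r$ while every $(L,L)$-sparse triple with*
$$\max(r_1,r_2)\le c'(r/\log r)^K$$
*has relative error at least $c'$. If instead $L=r^{o(1)}$, some matrix with $\rho_1,\rho_2\le r$ requires $\max(r_1,r_2)\ge r^{K-o(1)}$ in every $(L,L)$-sparse BMTF.*

*Proof.* Apply Theorem 1 with $L_1=L_2=L$ and $q_1=q_2=\lfloor r/(CKL\log r)\rfloor$, and use $\|\mathbf X\|_F^2\le mn$. □

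By (2), the exponent $K$ is optimal.

**Nonnegative tri-factorization.** The one-sided factorizations in the proof of Theorem 1 are nonnegative factorizations of the matrix $\mathbf M$ in (3). Moreover, the supports of an exact nonnegative tri-factorization of $\mathbf M$ form a BMTF of $\mathbf X$. The rank lower bounds of Corollary 1 therefore hold for exact sparse nonnegative tri-factorization as well. By (1), ranks $(r,r)$ suffice for the same $\mathbf M$ once the core may have negative entries.

## IV. Characterization of rank regions

We first determine when the two ranks are always independent.

**Theorem 2.** *The pair $(\rho_1,\rho_2)$ belongs to $\mathcal R(\mathbf X)$ for every $\mathbf X$ if and only if $\min(K_1,K_2)=1$ or $K_1=K_2=\infty$.*

*Proof.* If $K_2=1$, Lemma 1 gives $n'\le\rho_2$ and $(\rho_1,n')\in\mathcal R(\mathbf X)$. The case $K_1=1$ is symmetric. If $K_1=K_2=\infty$, both one-sided ranks equal the Boolean rank, and we take $\mathbf S=\mathbf I$.

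Otherwise, by symmetry, $2\le K_1<\infty$ and $K_2\ge2$. For a large integer $j$, apply Theorem 1 with $(K_1,2)$ in place of $(K_1,K_2)$, and with
$$(q_1,q_2)=(2^j,j^2),\qquad(L_1,L_2)=(K_1,j^4).$$
Then $\rho_1=O(2^jj^5)$ and $\rho_2=O(j^3)$. Raising the column sparsity from $2$ to $K_2$ cannot increase $\rho_2$. A $(K_1,K_2)$-sparse BMTF with ranks $(\rho_1,\rho_2)$ would be $(L_1,L_2)$-sparse, since $\rho_2\le j^4$. The thresholds in Theorem 1(ii) are $\Omega(4^j)$ and $\Omega(j^4/\log^2j)$, so no such BMTF exists. □

We now turn to the shape of the region.

**Definition 5** (Admissible set). *Let $K_1,K_2$ be finite. Let $U\subseteq\mathbb N^2$ be non-empty and upward closed, and let $\sigma_i$ be the smallest $i$th coordinate of its points. The set $U$ is admissible if it contains $(\sigma_1,\sigma_2^{K_2})$ and $(\sigma_1^{K_1},\sigma_2)$.*

The boundary of an admissible set between these two points is an arbitrary staircase.

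**Theorem 3.** *Fix $K_1,K_2\in\mathbb N$. Every rank region is admissible. Conversely, for every admissible $U$, there are a matrix $\mathbf X$ and a positive integer $\lambda=O(\log^2(2\sigma_1\sigma_2))$ such that*
$$\{(\lambda x_1,\lambda x_2):(x_1,x_2)\in U\}\subseteq\mathcal R(\mathbf X)\subseteq U.$$

*Proof.* The first statement follows from Lemma 1(i) and (2). For the converse, let $\Lambda=\log(2\sigma_1\sigma_2)$. We use two kinds of blocks, and a sufficiently large integer $\nu=O(\Lambda)$.

*Blocks that exclude a corner.* Let $1\le x_i\le2\sigma_i^{K_i}$ be integers. Apply Theorem 1 with $L_i=K_i$ and $q_i=\lceil C'x_i^{1/K_i}\rceil$, where the constant $C'\ge2$ makes the thresholds in (ii) at least $x_i$. Call the resulting matrix $\mathbf Z[x_1,x_2]$. Every point of its region satisfies
$$r_1\ge x_1\quad\text{or}\quad r_2\ge x_2.\tag{5}$$
Here $q_i=O(\sigma_i)$ and $t_i=O(\Lambda)$. Thus $m=O(\Lambda x_1)$, $n=O(\Lambda x_2)$ and $\rho_i=O(\Lambda\sigma_i)$. By Lemma 1(i), its region contains
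$$\nu(x_1,\sigma_2)\quad\text{and}\quad\nu(\sigma_1,x_2).\tag{6}$$

*Blocks that force $r_i\ge\sigma_i$.* Let $\mathbf Y_1$ have one row for each $y\in[\sigma_1]^{K_1}$, obtained by concatenating the binary expansions of $y_1,\dots,y_{K_1}$, each on $\lceil\log(\sigma_1+1)\rceil$ bits. Its rows are distinct and non-zero, so $\rho_1(\mathbf Y_1)\ge\sigma_1$ by Lemma 1(ii). Using one cluster for each coordinate and value gives $\rho_1(\mathbf Y_1)\le K_1\sigma_1$. Since $\mathbf Y_1$ has $O(\Lambda)$ columns, its region contains $\nu(\sigma_1,\sigma_2)$. The transposed construction gives $\mathbf Y_2$ with $\rho_2(\mathbf Y_2)\ge\sigma_2$, whose region contains the same point.

*Assembling the blocks.* For $\xi\ge\sigma_1$, let $\psi(\xi)$ be the least $x$ with $(\xi,x)\in U$. Admissibility gives $\psi(\xi)\le\sigma_2^{K_2}$. Let $\mathbf X$ be block diagonal with blocks $\mathbf Y_1$, $\mathbf Y_2$, and $\mathbf Z[2\xi,\psi(\xi)]$ for all $\xi\in\{\sigma_1,2\sigma_1,4\sigma_1,\dots\}$ with $\xi\le\sigma_1^{K_1}$. There are $O(\Lambda)$ blocks.

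Let $(r_1,r_2)\in\mathcal R(\mathbf X)$. By Lemma 1(iii), this point lies in the region of every block, so $r_i\ge\sigma_i$. If $r_1\ge\sigma_1^{K_1}$, it belongs to $U$ by admissibility. Otherwise $\xi\le r_1<2\xi$ for one of the chosen $\xi$. Then (5) gives $r_2\ge\psi(\xi)$, and again $(r_1,r_2)\in U$.

Now let $(x_1,x_2)\in U$. For each $\xi$, either $x_1\ge\xi$, or $(\xi,x_2)\in U$ and hence $x_2\ge\psi(\xi)$. In both cases, (6) shows that the region of $\mathbf Z[2\xi,\psi(\xi)]$ contains $2\nu(x_1,x_2)$. So do the regions of $\mathbf Y_1$ and $\mathbf Y_2$. Lemma 1(iii) completes the proof, with $\lambda$ equal to $2\nu$ times the number of blocks. □

## V. Size of the core

For the number $r_1r_2$ of entries of the core, the logarithmic losses can be removed, and the overlap can be allowed to grow. Let $K_1=K_2=K$ and define
$$\Gamma(r,K)=\max_{\mathbf X:\ \rho_1,\rho_2\le r}\ \ \min_{(r_1,r_2)\in\mathcal R(\mathbf X)}r_1r_2.$$
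The lower bound combines an equality test with a table lookup, as in the addressing functions of [7].

**Lemma 4.** *Let $d,h\in\mathbb N$ with $2\le K\le d$ and $d+h\le r$, and let $N=\binom d{K-1}$. For every $\varepsilon\in(0,1)$,*
$$\Gamma(r,K)\ge\min\big(\varepsilon Nh^2/3,\ 2^{(1-\varepsilon)h/K-2}\big).$$

*Proof.* For each $(K-1)$-subset $\beta$ of $[d]$, choose any $\mathbf T_\beta\in\{0,1\}^{h\times h}$. Define the $Nh\times Nh$ matrix
$$\mathbf X\big((\beta,i),(\beta',j)\big)=\begin{cases}\mathbf T_\beta(i,j)&\text{if }\beta=\beta',\\1&\text{otherwise.}\end{cases}\tag{7}$$
Consider the $d+h$ row vectors
$$A_w(\beta',j)=\mathbb 1[w\notin\beta'],\ \ w\in[d],\qquad A'_i(\beta',j)=\mathbf T_{\beta'}(i,j),\ \ i\in[h].$$
Row $(\beta,i)$ of $\mathbf X$ equals $A'_i\vee\bigvee_{w\in\beta}A_w$. Hence $\rho_1\le r$, and symmetrically $\rho_2\le r$.

Put $P=\Gamma(r,K)$. Each of the $2^{Nh^2}$ matrices (7) has a sparse BMTF with $r_1r_2\le P$. There are at most $P^2\le4^P$ such rank pairs. For each pair, there are at most $2^P$ cores and at most $((r_1+1)(r_2+1))^{KNh}\le(4P)^{KNh}$ choices of $(\mathbf W,\mathbf H)$. Therefore
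$$Nh^2\le3P+KNh\log(4P).$$
Either the first term on the right is at least $\varepsilon Nh^2$, or the second is at least $(1-\varepsilon)Nh^2$. □

**Theorem 4.** *As $r\to\infty$, we have $\Gamma(r,K)=\Theta(r^{K+1})$ for every fixed $K\ge2$, and*
$$\max_K\Gamma(r,K)=2^{(1+o(1))\sqrt{(r\log r)/2}}.$$

*Proof.* For fixed $K$, the upper bound follows from (2). The lower bound is Lemma 4 with $d=h=\lfloor r/2\rfloor$ and $\varepsilon=1/2$.

For the second statement, set $K_0=\sqrt{2r/\log r}$ and $E=\sqrt{(r\log r)/2}$, so that $E=r/K_0=\frac12K_0\log r$. Apply Lemma 4 with $K=\lceil K_0\rceil$, $d=\lceil r/\log r\rceil$, $h=r-d$ and $\varepsilon=1/\log r$. Then
$$\log N\ge(K-1)\log(d/K)=(1-o(1))E,\qquad(1-\varepsilon)h/K=(1-o(1))E,$$
which gives the lower bound.

For the upper bound, let $\rho_1,\rho_2\le r$, and write $\mathbf X=\mathbf W\circ\mathbf A$ with inner dimension $r$ and at most $K$ ones per row of $\mathbf W$. There are three cases:

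- If $K\le K_0$, Lemma 1 gives a BMTF with $r_1\le r$ and $r_2\le(er/K)^K\le(er/K_0)^{K_0}=2^{(1+o(1))E}$.
- If $K_0<K\le r$, we use the standard construction for generating all sets by bounded unions [12]. Split $[r]$ into $K$ parts of size at most $\lceil r/K\rceil$, and let the columns of $\mathbf S$ be all binary vectors supported in a single part. Each column of $\mathbf A$ is the OR of at most $K$ of them. This gives $r_1=r$ and $r_2\le K2^{\lceil r/K\rceil}\le2r\,2^E$.
- If $K>r$, the BMTF $\mathbf W\circ\mathbf I_r\circ\mathbf A$ is already sparse.

In each case, $r_1r_2\le2^{(1+o(1))E}$. □

**A numerical example.** Take $K=2$, as in the real-data experiment of [1], and $d=h=25$ in (7). Thus $\mathbf X$ is a $625\times625$ all-ones matrix whose 25 diagonal blocks are replaced by fair coin flips. Its one-sided ranks are always at most $50$. However, there are only $1+50+\binom{50}2=1276$ choices for each row of $\mathbf W$ and each column of $\mathbf H$. The number of $(2,2)$-sparse triples with ranks $(50,50)$ is therefore $1276^{1250}\,2^{2500}<2^{15400}$, against $2^{15625}$ equally likely matrices. A sparse BMTF with ranks $(50,50)$ exists with probability less than $2^{-225}$.

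## VI. Conclusion

We showed that the two ranks of a sparse BMTF cannot in general be selected independently once clusters overlap on both sides. Keeping one side optimal and merging duplicates on the other is always possible. Up to a polylogarithmic factor, every trade-off between these two extreme solutions occurs, including the one in which no compromise helps.

Three questions remain open. The first is to close the gap between $(r/\log r)^K$ and $r^K$ for the larger rank. The second is to replace the random labelings and the counting argument by explicit constructions. The third is to identify the properties of real data sets that make the two one-sided ranks simultaneously attainable.
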